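\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\IC}{IC}
\DeclareMathOperator{\ent}{H}
\DeclareMathOperator{\AND}{AND}
\DeclareMathOperator{\XOR}{XOR}

\begin{document}

\title{Trading information complexity for error:\\
a short proof for the case of a large error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li proved that computing a Boolean-valued function with point-wise error
$1/2-\epsilon$ requires internal information cost $\Omega(\epsilon^2)$,
provided that the zero-error information complexity is positive and one of two
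combinatorial conditions holds. We give a short proof, based on comparing the
distribution of the transcript given Alice's input with its distribution given
Bob's input. The proof has no case analysis, gives a better constant, and needs
neither combinatorial condition, which solves a problem posed by Li. The same
comparison gives a short proof that a point-wise error $\epsilon\le 1/4$ saves
at most $O(h(\sqrt\epsilon))$ external information. Input sets are finite, and
the constants depend on their sizes and, in the lower bound, on the input
distribution. The companion bounds and the $\XOR$ and $\AND$ examples are
proved as well.
\end{abstract}

\section{Introduction}

Information complexity measures how much two players must reveal about their
inputs in order to compute a function $f:\cX\times\cY\to\cZ$ on finite sets,
when the input is drawn from a distribution $\mu$. It is a standard source of
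communication lower bounds \cite{BJKS,BBCR,BGPW}. Its dependence on the
permitted error was studied by Dagan, Filmus, Hatami and Li \cite{DFHL} for
internal information and a small error. Li \cite{Li} then treated external
information, and errors close to $1/2$.

The main lower bound of \cite{Li} concerns a large error. Call two points of
$\supp\mu$ adjacent if they share a row or a column. Suppose that $f$ is
Boolean-valued, that $\IC_\mu(f,0)>0$, and that one of the following holds.
\begin{enumerate}
\item[(C1)] $f$ is not constant on some connected component of $\supp\mu$.
\item[(C2)] Some $2\times2$ rectangle has exactly three points in $\supp\mu$,
and $f$ takes one value on these and the other value on the fourth point.
\end{enumerate}
Then \cite[Theorem 5]{Li} states that, for $0\le\epsilon\le1/2$,
\begin{equation}\label{eq:Li}
\IC_\mu(f,1/2-\epsilon)\ge\frac{\delta\,\epsilon^2}{2(|\cX|+|\cY|)\ln2},
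\qquad
\delta=\min_{xy\in\supp\mu}\frac{\mu(xy)^2}{\max\{\mu(x),\mu(y)\}}.
\end{equation}
Problem 3 of \cite{Li} asks to remove (C1) and (C2). Assuming only
$\IC_\mu(f,0)>0$, we prove in Theorem~\ref{thm:main} that
\begin{equation}\label{eq:ours}
\IC_\mu(f,1/2-\epsilon)\ge\frac{\alpha\,\epsilon^2}{(|\cX|+|\cY|)\ln2},
\qquad \alpha=\min_{xy\in\supp\mu}\mu(xy).
\end{equation}
Since $\delta\le\alpha$, this implies \eqref{eq:Li} and solves the problem.

The proof in \cite{Li} compares the transcript distributions at two points of
$\supp\mu$. It first derives a general $L_1$ lower bound, by applying Pinsker's
inequality to every row and column and chaining the results. It then finds two
distant points by a separate argument for each condition, where (C2) needs an
auxiliary inequality in four variables. We compare a row with a column instead.
Let $p_x$ and $p_y$ be the distributions of the transcript given $X=x$ and
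given $Y=y$. There are two observations.
\begin{itemize}
\item If the information cost is small, then $p_x$ is close to $p_y$ whenever
$\mu(xy)>0$.
\item If $p_x$ is close to $p_y$, then $f(x,y)$ is the majority output under
both, \emph{whether or not} $\mu(xy)>0$.
\end{itemize}
Points outside the support thus need no special treatment, which is why the
cases and the conditions disappear. The estimates use only $\ln z\le z-1$,
Cauchy--Schwarz and the triangle inequality.

The ingredients have precedents. Combining Hellinger distance with the
rectangle property is the method of Bar-Yossef, Jayram, Kumar and Sivakumar
\cite{BJKS}. Our second observation is a variant of their cut-and-paste and
Pythagorean lemmas, applied to randomized inputs. The product form of $p_x$ and
$p_y$ is familiar from protocol compression \cite{BW,KLLRX}. The zero-cost
protocols below come from \cite{DFHL}, and the use of Cauchy--Schwarz along a
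path is kept from \cite{Li}. Our contribution is to run the whole argument on
the distance between $p_x$ and $p_y$.

For completeness we also prove the other three bounds and the $\XOR$ identity
announced in the abstract of \cite{Li}; see Table~\ref{table}. These proofs are
condensed forms of known arguments, and \eqref{eq:ours} does not depend on
them.

\begin{table}[ht]
\centering
\caption{The results, all for point-wise error. Here $N=|\cX\times\cY|$.}
\label{table}
\smallskip
\small
\begin{tabular}{|l|l|c|c|}
\hline
statement & assumption & in \cite{Li} & here\\
\hline
$\IC_\mu(f,\frac12-\epsilon)=\Omega(\epsilon^2)$ & $\IC_\mu(f,0)>0$
 & Thm.~5, given (C1) or (C2) & Thm.~\ref{thm:main}\\
the same for $\IC^\ext_\mu$ & $\IC^\ext_\mu(f,0)>0$
 & Thm.~5, given (C1) or (C2) & Thm.~\ref{thm:ext}\\
error $\frac12-\epsilon$ costs $O(\epsilon)$ & $f$ Boolean-valued
 & Thm.~4 & Thm.~\ref{thm:mix}\\
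error $\epsilon$ saves $\Omega(\epsilon)$ externally & $\IC^\ext_\mu(f,0)>0$
 & Thm.~7 & Thm.~\ref{thm:mix}\\
it saves at most $2Nh(\sqrt\epsilon)$ & $\epsilon\le1/4$
 & Thm.~6, with $4N$ & Thm.~\ref{thm:small}\\
$\IC^\ext_\mu(\XOR,\epsilon)=1-2\epsilon$ & $\mu(00)=\mu(11)=\frac12$
 & Thm.~9 & Thm.~\ref{thm:xor}\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:def} fixes notation and proves the elementary facts we use.
Sections~\ref{sec:large} and~\ref{sec:small} deal with a large and a small
error. Section~\ref{sec:eg} contains the examples, and Section~\ref{sec:open}
some remaining questions.

\section{Information complexity and some inequalities}\label{sec:def}

\subsection{Notation from information theory}

We write $\ent$, $I$ and $D$ for entropy, mutual information and
Kullback--Leibler divergence, and $h$ for the binary entropy function. These
and $\log$ are in base $2$. Products and square roots of distributions are
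taken point-wise. The (unnormalized) Hellinger distance is the metric
\[
d(P,Q)=\norm{\sqrt P-\sqrt Q}_2,\qquad\text{so that}\qquad
d(P,Q)^2=2-2\sum_t\sqrt{P(t)Q(t)}.
\]
Note that $d(P,Q)$ depends only on the product $PQ$.

\subsection{Information complexity and the rectangle property}

The model is that of \cite{Li}. Alice holds $x\in\cX$, Bob holds $y\in\cY$, and
they have independent private coins. The transcript determines the output. A
protocol $\pi$ \emph{computes} $[f,\epsilon]$ if on every input, inside or
outside $\supp\mu$, it errs with probability at most $\epsilon$. Let $\Pi$ be
its transcript on $XY\sim\mu$. Its internal and external information costs are
\[
\IC_\mu(\pi)=I(\Pi;Y|X)+I(\Pi;X|Y),\qquad \IC^\ext_\mu(\pi)=I(\Pi;XY).
\]
Their infima over the protocols computing $[f,\epsilon]$ are
$\IC_\mu(f,\epsilon)$ and $\IC^\ext_\mu(f,\epsilon)$.

Let $p_{xy}$ be the distribution of the transcript on input $xy$. Regard $\cX$
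and $\cY$ as disjoint, and let
\[
p_x=\sum_{y'}\mu(y'|x)\,p_{xy'},\qquad p_y=\sum_{x'}\mu(x'|y)\,p_{x'y}
\]
be the distributions of $\Pi$ given $X=x$ and given $Y=y$. (If $\mu(x)=0$, fix
the distribution $\mu(\cdot|x)$ arbitrarily, and likewise for $y$.) By the
definition of conditional mutual information,
\begin{equation}\label{eq:IC}
\IC_\mu(\pi)=\sum_{xy\in\supp\mu}\mu(xy)
\big(D(p_{xy}\|p_x)+D(p_{xy}\|p_y)\big).
\end{equation}

\begin{lemma}[Rectangle property]\label{lem:rect}
We have $p_{xy'}\,p_{x'y}=p_{xy}\,p_{x'y'}$ for all $x,x',y,y'$. Consequently,
for every $xy\in\cX\times\cY$ there is a probability distribution $q_{xy}$ with
\[
p_x\,p_y=p_{xy}\,q_{xy}.
\]
\end{lemma}

\begin{proof}
A transcript $t$ occurs exactly when Alice's input and coins are consistent
with $t$ and so are Bob's. Thus $p_{xy}(t)$ has the form $a_t(x)b_t(y)$, which
gives the first identity. Averaging it over independent $x'\sim\mu(\cdot|y)$
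and $y'\sim\mu(\cdot|x)$ gives the second, with $q_{xy}$ the average of
$p_{x'y'}$.
\end{proof}

\subsection{Some inequalities}

Both lemmas here are known. The second (see \cite{Lin}) is used only for the
$\XOR$ example.

\begin{lemma}\label{lem:hell}
For probability distributions $P,Q,R$ on the same set,
\[
\text{\rm(a)}\quad \norm{P-\sqrt{PQ}}_1\le d(P,Q),\qquad\qquad
\text{\rm(b)}\quad d(Q,R)^2\le\big(D(P\|Q)+D(P\|R)\big)\ln2 .
\]
\end{lemma}

\begin{proof}
For (a), apply Cauchy--Schwarz to $\sum\sqrt P\,|\sqrt P-\sqrt Q|$. For (b), we
may assume that the right side is finite. By $\ln z\le z-1$, it equals
\[
-2\sum_{\supp P}P\ln\frac{\sqrt{QR}}{P}
\ \ge\ 2\sum_{\supp P}\big(P-\sqrt{QR}\big)\ \ge\ d(Q,R)^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:h}
$h(s)\le2\sqrt{s(1-s)}$ for all $s\in[0,1]$.
\end{lemma}

\begin{proof}
By symmetry it suffices to show that $\phi(z)=\sqrt{1-z^2}-h(\frac{1+z}2)$ is
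nonnegative on $[0,1]$. We have $\phi'(\tanh\theta)=\theta/\ln2-\sinh\theta$.
This is concave in $\theta\ge0$ and vanishes at $0$, so once negative it stays
negative. Hence $\phi$ attains its minimum at an endpoint, and
$\phi(0)=\phi(1)=0$.
\end{proof}

\section{Trading information complexity for a large error}\label{sec:large}

In this section $f:\cX\times\cY\to\cZ$ and $\mu$ are arbitrary,
$0\le\epsilon\le1/2$, and $\alpha=\min_{xy\in\supp\mu}\mu(xy)$.

\subsection{The internal case}

\begin{lemma}\label{lem:key}
Suppose that $\pi$ computes $[f,1/2-\epsilon]$ and that $f$ is not constant on
a rectangle $A\times B$. Then $d(p_x,p_y)\ge\epsilon$ for some $x\in A$ and
$y\in B$.
\end{lemma}

\begin{proof}
Suppose not, and let $xy\in A\times B$. By Lemma~\ref{lem:rect},
$\sqrt{p_xp_y}=\sqrt{p_{xy}q_{xy}}$. The triangle inequality through this
vector and Lemma~\ref{lem:hell}(a) give
\[
\norm{p_x-p_{xy}}_1\le d(p_x,p_y)+d(p_{xy},q_{xy})=2\,d(p_x,p_y)<2\epsilon .
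\]
So the probabilities of any event under $p_x$ and $p_{xy}$ differ by less than
$\epsilon$. The output $f(x,y)$ has probability at least $1/2+\epsilon$ under
$p_{xy}$, hence more than $1/2$ under $p_x$. Therefore, on $A\times B$, the
value $f(x,y)$ is determined by $x$. By symmetry it is also determined by $y$.
So it is constant, a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
If $\IC_\mu(f,0)>0$, then
\[
\IC_\mu(f,1/2-\epsilon)\ge\frac{\alpha\,\epsilon^2}{(|\cX|+|\cY|)\ln2}.
\]
\end{theorem}

\begin{proof}
View $\supp\mu$ as the edge set of a bipartite graph on $\cX\cup\cY$. Some
connected component, with sides $A$ and $B$, is such that $f$ is not constant
on $A\times B$. Otherwise, let Alice name the component of $x$ and Bob say
whether it contains $y$. If it does they know $f(x,y)$, and if not they
exchange inputs. This protocol never errs. Under $\mu$ its transcript is a
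function of $X$ and also a function of $Y$, so it has cost $0$, contrary to the
hypothesis.

Let $\pi$ compute $[f,1/2-\epsilon]$. Lemma~\ref{lem:key} gives $x_0\in A$ and
$y_0\in B$ with $d(p_{x_0},p_{y_0})\ge\epsilon$. Join them by a simple path
$\gamma$, which has $k<|\cX|+|\cY|$ edges. Then
\[
\epsilon^2\le\Big(\sum_{xy\in\gamma}d(p_x,p_y)\Big)^2
\le\frac k\alpha\sum_{xy\in\gamma}\mu(xy)\,d(p_x,p_y)^2
\le\frac{k\ln2}{\alpha}\,\IC_\mu(\pi).
\]
The first step is the triangle inequality and the second is Cauchy--Schwarz.
The third is Lemma~\ref{lem:hell}(b) with $P=p_{xy}$, together with
\eqref{eq:IC}.
\end{proof}

\begin{remark}
Under (C1) or (C2), the factor $|\cX|+|\cY|$ can be replaced by $3$. Take
$A\times B$ to be a pair of adjacent support points on which $f$ differs, or
the $2\times2$ rectangle of (C2). Then $\gamma$ can be chosen with $k\le3$.
\end{remark}

\subsection{The external case}

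\begin{theorem}\label{thm:ext}
If $\IC^\ext_\mu(f,0)>0$, then
$\IC^\ext_\mu(f,1/2-\epsilon)\ge\alpha\epsilon^2/(4\ln2)$.
\end{theorem}

\begin{proof}
Let $A$ and $B$ be the supports of $X$ and $Y$. Then $f$ is not constant on
$A\times B$. Otherwise the players could announce whether $x\in A$ and
$y\in B$, and exchange inputs only if one of these fails, which computes
$[f,0]$ at external cost $0$.

Let $\pi$ compute $[f,1/2-\epsilon]$, and let $p$ be the distribution of $\Pi$.
Take $x\in A$ and $y\in B$ from Lemma~\ref{lem:key}. One of $p_x,p_y$, say
$p_x$, is at distance at least $\epsilon/2$ from $p$. By
Lemma~\ref{lem:hell}(b) with $P=R=p_x$ and $Q=p$,
\[
I(\Pi;XY)\ge I(\Pi;X)\ge\mu(x)\,D(p_x\|p)\ge\frac{\alpha\,\epsilon^2}{4\ln2}.
\qedhere
\]
\end{proof}

\subsection{The upper bound}

The following mixing argument is that of \cite{DFHL,Li}. Taking
$\eta=1/2-\epsilon$ shows that cost $O(\epsilon)$ suffices for a Boolean-valued
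function. Taking $\eta=\epsilon$ shows that error $\epsilon$ saves at least an
$\epsilon$ fraction of the zero-error cost.

\begin{theorem}\label{thm:mix}
For $0\le\eta\le1/2$ we have $\IC_\mu(f,\eta)\le(1-\eta)\IC_\mu(f,0)$. If $f$ is
Boolean-valued, then $\IC_\mu(f,\eta)\le(1-2\eta)\IC_\mu(f,0)$. Both statements
also hold for $\IC^\ext_\mu$.
\end{theorem}

\begin{proof}
With probability $\lambda$, independently of her input, Alice stops and
announces a uniformly random output. Otherwise she tells Bob to run a given
zero-error protocol. This multiplies both costs of that protocol by
$1-\lambda$. The error is at most $\lambda$, and it is $\lambda/2$ when
$\cZ=\{0,1\}$.
\end{proof}

\section{Trading external information complexity for a small error}
\label{sec:small}

The next theorem is stated in \cite{Li} with the bound $4Nh(\sqrt\epsilon)$,
and the reader is referred to \cite{DFHL} for the analysis. We use protocol
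completion \cite{BGPW}, with the rule from \cite{DFHL} of testing the less
likely coordinate of each wrong input. There the wrong inputs are tested one
after another. Testing them all at once leaves a single entropy to estimate.

\begin{theorem}\label{thm:small}
Let $N=|\cX\times\cY|$. For every $f:\cX\times\cY\to\cZ$, every $\mu$ and
$0\le\epsilon\le1/4$,
\[
\IC^\ext_\mu(f,0)-\IC^\ext_\mu(f,\epsilon)
\le\sqrt N\,\big(1+\log\sqrt N\big)\,h(\sqrt\epsilon)\le2N\,h(\sqrt\epsilon).
\]
\end{theorem}

\begin{proof}
Let $\pi$ compute $[f,\epsilon]$, and let $E_{xy}$ be the set of transcripts
whose output is not $f(x,y)$. For each $xy$ and each $t\in E_{xy}$, \emph{mark}
$x$ at $t$ if $\mu(x)p_x(t)\le\mu(y)p_y(t)$, and mark $y$ at $t$ otherwise. In
the protocol $\pi'$, the players run $\pi$ and then say whether their inputs
are marked at the resulting transcript. If either is, they exchange inputs and
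evaluate $f$. If not, they keep the output of $\pi$, which is then correct. So
$\pi'$ computes $[f,0]$.

Let $\rho$ be the probability of an exchange under $\mu$. A minimum is at most
the geometric mean, so the union bound and Lemma~\ref{lem:rect} give
\[
\rho\le\sum_{xy}\sum_{t\in E_{xy}}\min\{\mu(x)p_x(t),\mu(y)p_y(t)\}
\le\sum_{xy}\sqrt{\mu(x)\mu(y)}\sum_{t\in E_{xy}}\sqrt{p_{xy}(t)q_{xy}(t)}
\le\sqrt{N\epsilon}.
\]
The last step applies Cauchy--Schwarz to each sum and uses
$p_{xy}(E_{xy})\le\epsilon$.

Let $W=XY$ if there is an exchange, and $W=\bot$ otherwise. The transcript of
$\pi'$ is a function of $(\Pi,W)$, so
\[
\IC^\ext_\mu(\pi')-\IC^\ext_\mu(\pi)\le\ent(W)\le h(\rho)+\rho\log N .
\]
The function $h$ increases on $[0,1/2]$, and $h(s)/s$ decreases on $(0,1]$.
Hence $h(\rho)\le\sqrt N\,h(\sqrt\epsilon)$ and
$\rho\le\sqrt{N\epsilon}\le\frac12\sqrt N\,h(\sqrt\epsilon)$. Taking the
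infimum over $\pi$ proves the first inequality. The second follows from
$1+\log s\le2s$ for $s\ge1$.
\end{proof}

\section{Tight examples}\label{sec:eg}

\subsection{The $\XOR$ example}

For external information, the Boolean case of Theorem~\ref{thm:mix} can hold
with equality at every error. The proof below is Li's, with the two outputs
treated together and with the computer check of Lemma~\ref{lem:h} replaced by
the proof given above.

\begin{theorem}[\cite{Li}]\label{thm:xor}
If $\mu(00)=\mu(11)=1/2$, then $\IC^\ext_\mu(\XOR,\epsilon)=1-2\epsilon$ for
$0\le\epsilon\le1/2$.
\end{theorem}

\begin{proof}
Since $\ent(XY)=1$, Theorem~\ref{thm:mix} gives the upper bound. Let $\pi$
compute $[\XOR,\epsilon]$. Each transcript $t$ is wrong on both of $00,11$ or
on both of $01,10$, and $p_{00}p_{11}=p_{01}p_{10}$. By Lemma~\ref{lem:h} and
the AM--GM inequality,
\[
\ent(XY|\Pi)\le\sum_t\sqrt{p_{00}(t)p_{11}(t)}
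\le\frac12\sum_t\ \sum_{xy:\ t\text{ is wrong on }xy}p_{xy}(t)\le2\epsilon .
\]
Thus $I(\Pi;XY)\ge1-2\epsilon$.
\end{proof}

\subsection{The $\AND$ example}

The order $\epsilon^2$ in Theorems~\ref{thm:main} and~\ref{thm:ext} is optimal,
by a protocol of Braverman and Moitra \cite{BM}. Here is a variant, for
$\epsilon\le1/6$. Alice announces a fair coin, which selects a player. That
player announces the output. It is $1$ with probability $1/2+\epsilon$ if the
player's bit is $1$, and with probability $1/2-3\epsilon$ otherwise. On inputs
with two, one and no ones, the output is $1$ with probability $1/2+\epsilon$,
$1/2-\epsilon$ and $1/2-3\epsilon$. So the protocol computes
$[\AND,1/2-\epsilon]$. Each of $I(\Pi;XY)$, $I(\Pi;X|Y)$ and $I(\Pi;Y|X)$ is at
most
\[
\ent(\Pi)-\ent(\Pi|XY)\le1-h(1/2-3\epsilon)=O(\epsilon^2).
\]
For uniform $\mu$, the proofs of both lower bounds apply with $A=\cX$ and
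$B=\cY$, so both complexities are $\Theta(\epsilon^2)$.

\section{Discussion and open problems}\label{sec:open}

Both error regimes rest on the identity $p_xp_y=p_{xy}q_{xy}$. For a large
error it forces $p_{xy}$ to be close to $p_x$ once $p_x$ is close to $p_y$. For
a small error it shows that $p_x$ and $p_y$ have overlap at most
$\sqrt\epsilon$ on the transcripts that are wrong on $xy$. Theorem
\ref{thm:small} improves the dependence on $N$, but it does not decide whether
the order $h(\sqrt\epsilon)$ is optimal \cite[Problem 1]{Li}. We have not
revisited the $\Omega(h(\epsilon))$ saving for product distributions
\cite[Theorem 8]{Li}. Finally, the examples show that external cost at error
$1/2-\epsilon$ can have order $\epsilon$ or $\epsilon^2$. It would be
interesting to determine this order directly from $f$ and $\supp\mu$.

\end{document}
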